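# Almost-Linear-Time Posterior Sampling for Well-Specified Non-Stationary Gaussian Processes on Two-Dimensional Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large fluctuation at a node of a sensor network may be signal that its neighbours share, or a fault that they should ignore. A graph Gaussian process can leave this choice to a latent regime at each node, but the posterior is then a mixture of exponentially many components. We prove that this posterior is tractable on two-dimensional networks when the data come from the model. We assume quadratic volume growth and a latent precision matrix that is a Laplacian with bounded weights plus a diagonal bounded away from zero. The observation law at each node is arbitrary, and the coupling need not be weak. Regimes that change only the observation law may have any independent prior. Regimes that change the diagonal are covered under a prior with a determinant factor.

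We show that the influence of distant data decays exponentially on average. For every $\eta>0$, an annealed Gibbs sampler on $n$ nodes then reaches expected total variation error $\varepsilon$ with $O(n^{1+\eta}\varepsilon^{-\eta})$ updates of blocks of bounded size.

## 1 Introduction

Gaussian processes (GPs) on graphs [1] are used to interpolate readings over road, air-quality and weather networks. These networks are heterogeneous. A busy junction and a broken sensor can both produce highly variable readings, but only the junction says anything about nearby nodes.

Sesh Kumar and Borovitskiy [2] ask for a tractable model in which the data decide between these explanations. Their variance-coupled GP (VCGP) makes the decision through one exponent $\gamma$, or one exponent per cluster. As they point out, it cannot separate a junction from a faulty sensor when the two share a cluster and a historical variance. They avoid node-wise exponents because there would be too many to fit.

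The Bayesian remedy is to give each node its own regime and integrate the regimes out. The obstacle is computation. The resulting likelihood is not log-concave, and for suitably chosen data the posterior is a low-temperature Ising model with arbitrary external fields.

**Our approach.** We study data generated by the model and compare two independent posterior draws. The nodes at which they disagree split into clusters, which can be exchanged between the draws without changing their law. Averaged over the data, each draw follows the prior. A thick cluster is therefore unlikely, because exchanging it would move a local average further than the prior allows. A long thin cluster is also unlikely, because it has many chances to break. In two dimensions these cases cover every large cluster.

**Contributions.** The following hold for the model of Definition 1, with well-specified data, bounded parameters and quadratic volume growth (Assumption 1).

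1. **Theory:** No choice of node-wise observation laws creates long-range posterior dependence. Disagreement clusters have exponential tails, and the influence of distant data decays exponentially (Theorem 1).
2. **Inference:** A local annealed Gibbs sampler draws from the joint posterior of the field and all regimes with almost linearly many updates. The error is measured in total variation on the whole configuration (Theorem 2).
3. **Evidence:** For Gaussian sensors with boundedly many regimes per node, the log marginal likelihood can be estimated to additive error $\varepsilon$ in time polynomial in $n/\varepsilon$ (Corollary 3).

## 2 Background and Motivation

**Variance-coupled kernels.** Let $G=(V,E,w)$ have $n$ nodes, non-negative weights and Laplacian $\mathbf L$. Given $\mathbf D=\mathrm{diag}(d_i)$, the VCGP of [2] is $f\sim\mathcal N(0,s\mathbf Q_\gamma^{-1})$, where
$$\mathbf Q_\gamma=\mathbf D^{-1}+2\tau\,\mathbf D^{-\gamma/2}\mathbf L\mathbf D^{-\gamma/2}.$$
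Allow an exponent $\gamma_i$ at each node and write $f_i=d_i^{\gamma_i/2}x_i$. Then $x$ has precision
$$s^{-1}\big(\mathrm{diag}(d_i^{\gamma_i-1})+2\tau\mathbf L\big).\tag{1}$$
In these coordinates the exponents affect only single-node terms. Our analysis rests on this feature of the construction.

**Arbitrary data.** Suppose each sensor reports either $x_i$ or $x_i/2$, and all readings equal $Y$. The posterior lives on $\{Y,2Y\}^V$. It is a ferromagnetic Ising model with couplings proportional to $Y^2$, and the prior odds of the two regimes set arbitrary external fields. It can have long-range order on the square grid. On general graphs, approximating its normalising constant is as hard as #BIS, the problem of approximately counting independent sets in bipartite graphs [3]. The best published bound we know for #BIS and related attractive models is $\exp(\widetilde O(n^{1/3}))$, due to Liu and Yin [4].

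**Data from the model.** Well-specified data do not remove such difficulties in general.

- Rebeschini and van Handel [5] show that local observations of an independent field on $\mathbb Z^2$ can create long-range order. They also give a qualitative positive result for monotone binary fields.
- Garban and Sepúlveda [6] find a phase transition for the massless planar free field observed modulo a constant.
- Bandeira et al. [7] construct non-linear regression models with Gaussian priors in which cold-started local samplers need exponential time.

On the positive side, El Alaoui and Montanari [8] show that local estimators have asymptotically optimal average accuracy on amenable graphs, given a little side information. The closest results concern the Ising model in *independent* random fields. Ding and Xia [9] and Aizenman, Harel and Peled [10] prove exponential decay of correlations on $\mathbb Z^2$. El Alaoui, Eldan, Gheissari and Piana [11] turn such decay into polynomial-time sampling.

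**A computational gap.** Our posteriors have continuous spins and site potentials that are multimodal and dependent across nodes. We know of no earlier polynomial-time guarantee for them without log-concavity or a weak-dependence condition.

## 3 Graph Gaussian Processes with Node-Wise Regimes

**Construction.** Fix couplings $J_{ij}\ge0$ and put $H(x)=\frac12\sum_{ij\in E}J_{ij}(x_i-x_j)^2$.

**Definition 1 (Node-wise regime model).** Each node $i$ has finitely many regimes. Regime $r$ has a weight $\pi_{ir}>0$, a mass $v_{ir}>0$ and a *sensor* $P_{ir}$, which is any Markov kernel from $\mathbb R$ to a standard Borel space. The regimes and the field have joint density
$$p(r,x)\propto e^{-H(x)}\prod_i\pi_{ir_i}e^{-v_{ir_i}x_i^2/2}.$$
Given $(r,x)$, the readings $y_i\sim P_{ir_i}(x_i,\cdot)$ are independent.

Given $r$, the field is a centred GP with precision $\mathrm{diag}(v_{ir_i})+\mathbf L_J$, where $\mathbf L_J$ is the Laplacian of the couplings. An unobserved node has a constant reading. Let $B(i,\ell)$ be the set of nodes within $\ell$ edges of $i$.

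**Assumption 1.** The readings $y$ are drawn from the model. For some positive constants $\Delta,J,\chi$, and all nodes, edges and regimes,
$$|B(i,\ell)|\le\Delta\ell^2\quad(\ell\ge1),\qquad J_{ij}\le J,\qquad v_{ir}\ge1/\chi.$$

None of these constants has to be small. The growth condition holds for any network drawn in the plane with bounded edge lengths and boundedly many nodes per unit square. Edges may cross.

**Interpretation.** Call the sensors *Gaussian* if each observed node reports $y_i\sim\mathcal N(g_{ir}x_i,\sigma_{ir}^2)$, with $\sigma_{ir}>0$. Definition 1 includes the following cases.

- *Signal or noise at each node.* Start from any fixed VCGP and let the regime choose the gain $g_{ir}$ and the noise level $\sigma_{ir}$. The masses do not depend on the regime, so the regimes are independent a priori.
- *An exponent at each node.* Take $J_{ij}=2\tau w_{ij}/s$, $v_{ir}=d_i^{\gamma_r-1}/s$ and $g_{ir}=d_i^{\gamma_r/2}$. By (1), the model given $r$ is the VCGP with node-wise exponents. The prior on $r$ is proportional to $\prod_i\pi_{ir_i}\cdot\det(\mathrm{diag}(v_{ir_i})+\mathbf L_J)^{-1/2}$, as in line-process models [12].
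- *Other likelihoods.* Heavy tails, label noise, quantisation and observation of $|x_i|$ are all allowed.

For finite non-zero measures $\phi_i$ on $\mathbb R$, define the *attractive law*
$$\mu_\phi(dx)\propto e^{-H(x)}\prod_i\phi_i(dx_i).\tag{2}$$
The prior of $x$ has this form, with $\phi_i$ equal to
$$\psi_i(du)=\sum_r\pi_{ir}e^{-v_{ir}u^2/2}\,du.$$
Let $\psi_i^{y_i}$ be the posterior of $x_i$ in the model consisting of node $i$ alone. By Bayes' rule, conditioning on $y_i$ replaces $\psi_i$ by $\psi_i^{y_i}$ in (2). Given $(x,y)$, the regimes are independent, and the law of $r_i$ depends only on $(x_i,y_i)$.

### 3.1 Locality of the posterior

Draw $x$ and $x'$ independently from the posterior and put $\delta=x-x'$. Given these draws, open each edge $ij$ independently with probability
$$1-\exp\big(-J_{ij}\max(\delta_i\delta_j,0)\big).\tag{3}$$
The *cluster* $\mathcal C(o)$ is the open connected component of node $o$. This is Sheffield's cluster-swapping construction [13], which builds on disagreement percolation [14] and the Edwards–Sokal coupling [15].

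**Theorem 1 (Locality).** Under Assumption 1 there are $C,c>0$, depending only on $(\Delta,J,\chi)$, such that the following hold for every node $o$.

1. **(Small clusters)** For all $m\ge0$,
$$\mathbb P\Big(|\mathcal C(o)|+\sum_{i\in\mathcal C(o)}\delta_i^2\ge m\Big)\le Ce^{-cm}.$$
2. **(Screening)** For all $R\ge1$,
$$\mathbb E\,\big\|p(x_o,r_o\mid y)-p(x_o,r_o\mid y_{B(o,R)})\big\|_{\rm TV}\le Ce^{-cR}.$$

Both statements average over the data, and their constants do not depend on the sensors. In particular, readings within distance $O(\log(1/\varepsilon))$ determine the posterior probability that a sensor is faulty, up to expected error $\varepsilon$. Appendix A gives the proof.

## 4 Implementation and Inference

**Warm starts, one node at a time.** The sampler changes one site measure in (2) and repairs the current sample near that node. A first pass builds a prior sample. A second pass inserts the readings, as in data tempering [16]. To *update* a set of nodes means to resample it from its conditional law under the current $\mu_\phi$.

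**Algorithm 1** (integer parameters $b,R,T$).

1. Set $x=0$, and let every $\phi_i$ be the point mass at $0$.
2. Make two passes over $i=1,\dots,n$. At node $i$:
   - set $\phi_i=\psi_i$ in the first pass and $\phi_i=\psi_i^{y_i}$ in the second;
   - update $\{i\}$;
   - repeat $T$ times: choose $u$ uniformly from $W=B(i,R)$ and update $B(u,b)\cap W$.
3. Draw each $r_i$ given $(x_i,y_i)$, and return $(x,r)$.

**Theorem 2 (Sampling).** Let Assumption 1 hold and fix $\eta>0$. There are $b$ and $C_\eta$, depending only on $(\Delta,J,\chi,\eta)$, with the following property. For every $\varepsilon\in(0,\frac12]$ one can choose $R\le C_\eta\log(n/\varepsilon)$ and $T\le C_\eta(n/\varepsilon)^\eta$ so that the output law $\hat p(\cdot\mid y)$ of Algorithm 1 satisfies
$$\mathbb E\,\big\|\hat p(x,r\mid y)-p(x,r\mid y)\big\|_{\rm TV}\le\varepsilon.$$
The algorithm makes $2n(T+1)$ updates, each of at most $\Delta b^2$ nodes.

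**Running time.** For Gaussian sensors with at most $q$ regimes per node, an update draws from an explicit mixture of at most $q^{\Delta b^2}$ Gaussians. We count real arithmetic, elementary functions and scalar random draws at unit cost. For fixed $q$, the total time is then $O(n^{1+\eta}\varepsilon^{-\eta})$.

**Corollary 3 (Marginal likelihood).** Under Assumption 1, for Gaussian sensors and fixed $q$, one can estimate $\log p(y)$ within $\varepsilon\in(0,\frac12]$ in time polynomial in $n/\varepsilon$. The estimate succeeds with probability at least $1-\varepsilon$ over the data and the algorithm. The degree of the polynomial depends on $(\Delta,J,\chi)$.

**Remarks.** The sampling bound tolerates mild misspecification. If the law of the data has density at most $n^A$ with respect to the model, apply Theorem 2 with $\varepsilon n^{-A}$ and $\eta/(1+A)$. Appendix B proves Theorem 2 and Corollary 3.

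## 5 Discussion and Conclusion

Under Assumption 1, the choice between propagating and isolating a fluctuation can be left to every node separately. No partition is needed, and the sampling cost grows almost linearly with the network. The reason is that a posterior draw, averaged over the data, is a prior draw. In two dimensions this fact already limits how far posterior ambiguity can extend.

**Limitations.** The constants, including the block radius, are far too large to guide tuning. The hyperparameters are taken as known, and the guarantees do not cover arbitrary data. Node-wise exponents are covered under the prior with the determinant factor, but not under an independent prior. The proof uses non-negative couplings, so it excludes signed Laplacians and the squared precision considered in [2].

**Future work.** We do not know whether Theorem 1 holds in three or more dimensions, which would cover spatio-temporal networks.

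## References

[1] V. Borovitskiy, I. Azangulov, A. Terenin, P. Mostowsky, M. Deisenroth, N. Durrande. Matérn Gaussian processes on graphs. AISTATS, 2021.

[2] K. S. Sesh Kumar, V. Borovitskiy. Practical non-stationary graph Gaussian processes. arXiv:2611.09247.

[3] L. A. Goldberg, M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 2007.

[4] J. Liu, Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

[5] P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 2015.

[6] C. Garban, A. Sepúlveda. Statistical reconstruction of the GFF and KT transition. *J. Eur. Math. Soc.*, 2024.

[7] A. Bandeira, A. Maillard, R. Nickl, S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 2023.

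[8] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields*, 2021.

[9] J. Ding, J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. *Invent. Math.*, 2021.

[10] M. Aizenman, M. Harel, R. Peled. Exponential decay of correlations in the 2D random field Ising model. *J. Stat. Phys.*, 2020.

[11] A. El Alaoui, R. Eldan, R. Gheissari, A. Piana. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

[12] S. Geman, D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE TPAMI*, 1984.

[13] S. Sheffield. Random surfaces. *Astérisque* 304, 2005.

[14] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.*, 1993.

[15] R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

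[16] N. Chopin. A sequential particle filter method for static models. *Biometrika*, 2002.

[17] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

[18] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. STOC, 2025.

[19] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[20] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

# Appendix

Throughout, $C$ and $c$ denote positive constants that depend only on $(\Delta,J,\chi)$ and may change between occurrences.

## A Full proof of Theorem 1

**Statement.** Call a random attractive law $\mu$ *tame* if
$$\mathbb E\int e^{\langle t,x\rangle}\mu(dx)\le e^{\chi|t|^2/2}\qquad\text{for all }t\in\mathbb R^V.$$
We prove part (1) for two conditionally independent draws from any tame law.

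The prior is a mixture of centred Gaussians with covariances at most $\chi\mathbf I$, so it is tame. The same holds when some coordinates are fixed at $0$. By the tower property, the posterior given any fixed set of readings is tame. For the same reason, conditioning a tame law on a fixed set of coordinates, at values drawn from that law, gives a tame law.

**Notation.** Put $\bar x=(x+x')/2$, $a_i=|\delta_i|$ and $\beta_{ij}=J_{ij}a_ia_j$. Let $\xi_i$ be the sign of $\delta_i$, chosen by a fair coin if $\delta_i=0$. Let $\omega$ be the set of open edges. To *flip* a set $S$ is to reverse $\xi$ on $S$. This exchanges $x$ and $x'$ there, and we write $x^S$ for the new value of $x$.

**Strategy.** We cover a large cluster by balls of a fixed large radius. Near each centre the cluster has many nodes, has unusually large differences $a_i$, or passes many narrow places. Each case costs more probability than the choice of centres can supply. Comparing the size of a disagreement set with a Gaussian fluctuation bound follows the spirit of [9,10]. The union bound over regions is a scan statistic, as in [17].

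### Preliminaries

**Lemma 4 (Cluster swapping [13,15]).** Given $\mu,\bar x,a$, the probability of $(\xi,\omega)$ is proportional to
$$\prod_{ij\in\omega}(e^{\beta_{ij}}-1)\,\mathbf 1\{\xi_i=\xi_j\}.\tag{4}$$
In particular, given also $\omega$, the clusters carry independent uniform signs.

*Proof.* Under the normalised measure $\phi_i\otimes\phi_i$, the sign $\xi_i$ is uniform and independent of $(\bar x_i,a_i)$. Moreover,
$$H(x)+H(x')=\sum_{ij\in E}J_{ij}\big[(\bar x_i-\bar x_j)^2+\tfrac14(\xi_ia_i-\xi_ja_j)^2\big].$$
So $\xi$ has weight proportional to $\prod_{ij}\exp(\beta_{ij}\mathbf 1\{\xi_i=\xi_j\})$. Multiplying by the edge probabilities from (3) gives (4). ∎

Tameness and Cauchy–Schwarz give $\mathbb Ee^{\langle t,\delta\rangle}\le e^{2\chi|t|^2}$. Take $t=z/\sqrt{8\chi}$, with $z$ standard Gaussian on a fixed set $S$, and average over $z$. This yields
$$\mathbb E\exp\Big(\frac1{16\chi}\sum_{i\in S}a_i^2\Big)\le2^{|S|/2}.\tag{5}$$

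Next fix a set $U$, and suppose that some cluster $\mathcal C$ has $\sum_{\mathcal C\cap U}a_i\ge t$. Whatever the other signs are, one of the two signs of $\mathcal C$ gives $|\sum_U\delta_i|\ge t$. Lemma 4 and a Chernoff bound therefore give
$$\mathbb P\Big(\text{some cluster has }\sum_{\mathcal C\cap U}a_i\ge t\Big)\le4\exp\Big(-\frac{t^2}{8\chi|U|}\Big).\tag{6}$$

We also use a counting bound. If closed neighbourhoods have at most $\Delta$ nodes, then at most $\Delta^{2k}$ trees with at most $k$ nodes contain a given node. Indeed, each tree is determined by its depth-first walk, padded with idle steps. The same bound holds for connected sets.

### Part (1): small clusters

**Step 1: a large cluster has a large total difference.** Choose $a_0>0$ with $\Delta^2(Ja_0^2)^{1/4}\le e^{-1}$, and put $\alpha=a_0/(4\Delta)$.

Consider a tree with $k\ge2$ nodes on which $\sum a_i<\alpha k$. Fewer than $k/(4\Delta)$ of its nodes have $a_i\ge a_0$. Hence at least $k-1-k/4\ge k/4$ of its edges have $\beta_e\le Ja_0^2$. Given $(x,x')$, the tree is open with probability at most $(Ja_0^2)^{k/4}$. Summing over trees containing $o$ gives, for integers $m\ge2$,
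$$\mathbb P\Big(|\mathcal C(o)|\ge m,\ \sum_{\mathcal C(o)}a_i<\alpha|\mathcal C(o)|\Big)\le\sum_{k\ge m}e^{-k}\le2e^{-m}.\tag{7}$$

**Step 2: three types of node.** Let $\ell\ge2$ be a large integer, to be fixed in Step 6. Put
$$M=(\log\ell)^{2/3},\qquad K=16\chi(1+2\log\Delta+\Delta).$$
Let $A_z$ be the set of nodes reached from $z$ by open paths of length at most $\ell$. Let $A_z^+\subseteq B(z,\ell+1)$ be its closed neighbourhood in $G$. Call $z$

- *thick* if $|A_z|>M\ell$;
- *stiff* if it is not thick and $\sum_{A_z^+}a_i^2>KM\ell$;
- *thin* if it is neither, and some node lies at open distance exactly $\ell$ from $z$.

Suppose $|\mathcal C(o)|\ge m>\Delta\ell^2$. The cluster then fits in no ball of radius $\ell$, so each of its nodes has one of these types.

Choose a maximal set $Z\subseteq\mathcal C(o)$ that contains $o$ and has pairwise distances in $G$ greater than $3\ell$. Write $N=|Z|$. The balls $B(z,\ell+1)$, $z\in Z$, are disjoint. By maximality,
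$$\mathcal C(o)\subseteq U_Z:=\bigcup_{z\in Z}B(z,3\ell),\qquad |U_Z|\le9\Delta\ell^2N,$$
so $N\ge m/(9\Delta\ell^2)$.

The set $Z$ is connected in the graph that joins nodes at distance at most $7\ell$. For each $N$ it therefore has at most $(49\Delta\ell^2)^{2N}\le\ell^{5N}$ possible values, once $\ell$ is large. Fix one value. At least $k=\lceil N/3\rceil$ of its nodes share a type, and we bound the three cases in turn.

**Step 3: thick nodes.** Here $|\mathcal C(o)|\ge M\ell N/3$. Outside the event in (7), it follows that $\sum_{\mathcal C(o)\cap U_Z}a_i\ge\alpha M\ell N/3$. By (6), this has probability at most
$$4\exp\Big(-\frac{\alpha^2M^2N}{648\chi\Delta}\Big).\tag{8}$$
The powers of $\ell$ cancel in this step because the growth is quadratic.

**Step 4: stiff nodes.** There are at most $2^N$ choices of $k$ nodes of $Z$, and at most $\Delta^{2M\ell k}$ choices of their sets $A_z$. The sets $A_z^+$ are disjoint and contain at most $\Delta M\ell k$ nodes in total. By (5), the probability is at most
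$$2^N\big(\Delta^2\,2^{\Delta/2}e^{-K/(16\chi)}\big)^{M\ell k}\le2^Ne^{-M\ell N/3}.\tag{9}$$

**Step 5: thin nodes.** Condition on $(x,x')$, so that edges are independent. Explore from $z$ by breadth-first search. Round $j$, for $0\le j<\ell$, reveals the edges from layer $j$ to unvisited nodes. Let $c_j$ be the sum of $\beta_e$ over these edges. It is known before the round, and the search dies in that round with conditional probability at least $e^{-c_j}$.

If $z$ is thin, the search survives all $\ell$ rounds, and
$$\sum_{j<\ell}c_j\le\frac{J\Delta}2\sum_{A_z^+}a_i^2\le\frac{J\Delta KM\ell}2.$$
It thus survives at least $\ell/2$ rounds with $c_j\le J\Delta KM$. For large $\ell$, this last event has probability at most
$$\big(1-e^{-J\Delta KM}\big)^{\ell/2}\le e^{-\sqrt\ell},$$
because $M=o(\log\ell)$. The event depends only on edges inside $B(z,\ell)$, so these events are independent over $z\in Z$. The probability of $k$ thin nodes is therefore at most
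$$2^Ne^{-\sqrt\ell\,N/3}.\tag{10}$$

**Step 6: summation.** Since $M^2/\log\ell\to\infty$, we can fix $\ell=\ell(\Delta,J,\chi)$ so that each of (8)–(10) is at most $4\ell^{-6N}$ for all $N\ge1$. Then
$$\mathbb P(|\mathcal C(o)|\ge m)\le2e^{-m}+\sum_{N\ge m/(9\Delta\ell^2)}12\,\ell^{-N}\le Ce^{-cm}.$$
Enlarging $C$ covers $m\le\Delta\ell^2$.

Finally, (5) and the counting bound show that, with probability at least $1-e^{-m}$, every connected set of at most $m$ nodes containing $o$ has $\sum a_i^2\le Km$. Together these bounds prove part (1). ∎

### Part (2): screening

Write $B=B(o,R)$ and let $\mu$ be the posterior given $y_B$. By Lemma 4, $\tilde x=x^{\mathcal C(o)}$ has law $\mu$. If $\mathcal C(o)\subseteq B$, then $(\tilde x_o,\tilde x_{B^c})=(x'_o,x_{B^c})$. The pair on the right has law $\mu_o\otimes\mu_{B^c}$. Hence
$$\mathbb E\,\|\mu_{\{o\}\cup B^c}-\mu_o\otimes\mu_{B^c}\|_{\rm TV}\le\mathbb P(|\mathcal C(o)|>R)\le Ce^{-cR}.$$

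Now generate $y_{B^c}$ from $x_{B^c}$, and $r_o$ from $(x_o,y_o)$. This cannot increase total variation. Given $y_B$, the resulting distance compares the joint law of $(x_o,r_o)$ and $y_{B^c}$ with the product of their laws. Its expectation is the quantity in part (2). ∎

## B Full proofs of Theorem 2 and Corollary 3

**Strategy.** We show that small clusters imply a Poincaré inequality with a small additive error, and that each stage of Algorithm 1 has a warm start. Combining these two ingredients along an annealing path follows [11,18]. The inequality comes from a path encoding in the style of [19], after clusters have been cut by ball growing [20].

### Step 1: cutting a cluster

**Lemma 5.** For each $\theta\in(0,1)$ there is $b=b(\Delta,\theta)$ with the following property. From any subgraph of $G$ with positive edge weights, one can delete at most a fraction $\theta$ of the total weight so that every remaining component has diameter at most $b$ in $G$.

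*Proof.* Let $u$ be an endpoint of a heaviest unprocessed edge, of weight $t$. Let $t_j$ be the weight of the unprocessed edges inside $B(u,j)$. Then $t\le t_1$ and $t_j\le\Delta^2j^2t$. So some $1\le j\le j_0(\Delta,\theta)$ satisfies $t_{j+1}\le(1+\theta)t_j$.

Keep the unprocessed edges inside $B(u,j)$ and delete those leaving it. The deleted weight is at most $\theta t_j$. No unprocessed edge now touches this ball. Repeat until all edges are processed, and take $b=2j_0$. ∎

### Step 2: a weak Poincaré inequality

Define the *weight* of a cluster as $\sum(1+\beta_e)$ over its open edges. It is at most $\Delta|\mathcal C|+J\Delta\sum_{\mathcal C}a_i^2$. Put
$$\mathcal E_u(F)=\int\mathrm{Var}_\mu\big(F\mid x_{V\setminus B(u,b)}\big)\,d\mu.$$

**Lemma 6.** Let $\mu$ be an attractive law whose site measures outside $W$ are point masses. Let $\theta,b$ be as in Lemma 5, and let $m\ge1$ be an integer. Let $\rho$ be the probability, given $\mu$, that some cluster has weight greater than $m$. Then every measurable $F$ with values in $[0,1]$ satisfies
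$$\mathrm{Var}_\mu F\le\rho+4m|W|^2\Big(\frac{2e^2\Delta}{\theta}\Big)^{\theta m}\sum_{u\in W}\mathcal E_u(F).$$
If $\mu$ is tame, then $\mathbb E\rho\le C|W|e^{-cm}$.

*Proof.* Nodes outside $W$ have $a_i=0$ and are isolated. The last assertion therefore follows from Appendix A. For the rest of the proof, fix $\mu$. Let $\mathcal G$ be the event that every cluster has weight at most $m$. It does not depend on $\xi$.

*Whole clusters.* Transform $x$ into $x'$ by flipping the clusters in $W$ in order of their least nodes. By Lemma 4, every intermediate configuration has the original conditional law given $(\bar x,a,\omega)$. Cauchy–Schwarz gives
$$\mathbb E\big[(F(x)-F(x'))^2;\mathcal G\big]\le|W|\sum_{v\in W}\mathbb E\big[(F(x)-F(x^{\mathcal C(v)}))^2;\mathcal G\big].\tag{11}$$

*Clusters inside a block.* Set
$$\varphi_u(\xi,\omega)=\big(F(x)-F(x^{\mathcal C(u)})\big)^2\,\mathbf 1\{\mathcal C(u)\subseteq B(u,b)\}.$$
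Flipping $\mathcal C(u)$ only when it lies in $B(u,b)$ preserves $\mu$ and changes nothing outside that ball. Subtract $\mu(F\mid x_{V\setminus B(u,b)})$ from both values of $F$. This gives
$$\mathbb E\varphi_u\le4\mathcal E_u(F).\tag{12}$$

*Breaking a cluster.* Fix $v$, condition on $(\bar x,a)$, and take $(\xi,\omega)$ in $\mathcal G$. Apply Lemma 5 to the open edges of $\mathcal C(v)$, with weights $1+\beta_e$ and a fixed rule for ties. The deleted set $E_0$ satisfies
$$|E_0|+\sum_{e\in E_0}\beta_e\le\theta m.$$
In $\tilde\omega=\omega\setminus E_0$, the cluster splits into at most $m+1\le2m$ pieces of diameter at most $b$. Flip them in order of their least nodes. For the piece with least node $u$, let $\tilde\xi_u$ be the sign vector just before its flip. Then
$$\big(F(x)-F(x^{\mathcal C(v)})\big)^2\le2m\sum_u\varphi_u(\tilde\xi_u,\tilde\omega),\tag{13}$$
where the sum runs over these least nodes. The vector $\tilde\xi_u$ is constant on the clusters of $\tilde\omega$. By (4), the probability of $(\xi,\omega)$ is therefore at most $e^{\theta m}$ times that of $(\tilde\xi_u,\tilde\omega)$.

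*Counting preimages.* Fix $v$, $u$ and $(\tilde\xi_u,\tilde\omega)$. The set $E_0$ determines $\omega$. It then determines which pieces have been flipped, and hence $\xi$.

To encode $E_0$, explore $\mathcal C(v)$ in $\omega$ by a fixed rule that examines each incident edge once. For each edge, record whether it lies in $E_0$. A decoder who knows $\tilde\omega$ can replay this exploration. The record has length at most $2\Delta m$ and contains at most $\theta m$ ones. After padding with zeros, the number of preimages is at most
$$\sum_{k\le\theta m}\binom{2\Delta m}{k}\le\Big(\frac{2e\Delta}\theta\Big)^{\theta m}.$$

Taking expectations in (13) and using (12), we obtain
$$\mathbb E\big[(F(x)-F(x^{\mathcal C(v)}))^2;\mathcal G\big]\le8m\Big(\frac{2e^2\Delta}\theta\Big)^{\theta m}\sum_{u\in W}\mathcal E_u(F).$$
Insert this into (11) and use $\mathrm{Var}_\mu F=\frac12\mathbb E(F(x)-F(x'))^2$. ∎

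### Step 3: every stage has a warm start

Consider one stage of Algorithm 1, at node $i$. Let $\mu^-$ and $\mu^+$ be the target laws before and after $\phi_i$ changes. Both are tame. Let $\nu$ be the law obtained by drawing from $\mu^-$ and updating $\{i\}$ under $\mu^+$.

**Lemma 7.** The density $f=d\nu/d\mu^+$ exists and depends only on the values at the neighbours of $i$. For all $t\ge0$,
$$\mathbb E\,\nu(\log f>t)\le Ce^{-ct}.$$

*Proof.* Put $J_i=\sum_jJ_{ij}$ and $h(x)=\sum_jJ_{ij}x_j$. If $J_i=0$, then $f=1$. Otherwise define the finite convex functions
$$\Lambda^\pm(h)=\log\int e^{hu-J_iu^2/2}\,\phi_i^\pm(du).$$
The density $f$ is the ratio of the two marginal laws of $x_{-i}$. Hence $\log f=\Lambda^-(h)-\Lambda^+(h)+\text{const}$.

In either pass, $e^{-J_iu^2/2}\phi_i^-(du)$ is proportional to a mixture of centred Gaussians with variances in $[0,\chi]$. Therefore
$$0\le\Lambda^-(h)-\Lambda^-(0)\le\chi h^2/2.$$
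Also, $(\Lambda^+)'(h(x))$ is the conditional mean $\mu^+(x_i\mid x_{-i})$. Convexity of $\Lambda^+$ now gives, for all $z$ and $x$,
$$\log f(z)-\log f(x)\le\tfrac\chi2h(z)^2+\big(h(x)-h(z)\big)\,\mu^+(x_i\mid x_{-i}).$$
Integrate over $x\sim\mu^+$. Jensen's inequality gives $\int\log f\,d\mu^+\le0$, so
$$\log f(z)\le\tfrac{1+\chi}2h(z)^2+\int\big(\tfrac12h(x)^2+x_i^2\big)\,\mu^+(dx).$$

For $z\sim\nu$, the variable $h(z)$ has the same law as under $\mu^-$. By tameness, $h$ and $x_i$ are sub-Gaussian under the averaged laws $\mathbb E\mu^\pm$, with variance proxies $\chi\Delta J^2$ and $\chi$. Both terms on the right thus have exponential tails, the second by Jensen's inequality. ∎

### Step 4: proof of Theorem 2

Fix $\lambda\ge1$. We show that a stage started exactly from $\mu^-$ ends within expected total variation $Ce^{-\lambda}$ of $\mu^+$.

*Truncation.* Put $\kappa=e^{\lambda/c}$, with $c$ from Lemma 7, and $\zeta=e^{-2\lambda}/\kappa^2$. Then $\log(1/\zeta)\le C\lambda$. Let $F_0=\min(f,\kappa)/\kappa$. Lemma 7 gives
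$$\mathbb E\|f-\kappa F_0\|_{L^1(\mu^+)}\le\mathbb E\,\nu(f>\kappa)\le Ce^{-\lambda}.\tag{14}$$
Let $\Pi$ be the operator of one random block update in $W=B(i,R)$, and put $F_t=\Pi^tF_0$. These functions take values in $[0,1]$. The conditional mean $\bar F=\mu^+(F_t\mid x_{W^c})$ does not depend on $t$.

*Outside the window.* For two independent draws from $\mu^+$,
$$\mathrm{Var}_{\mu^+}\bar F=\mathrm{Cov}_{\mu^+}(F_0,\bar F)=\tfrac12\,\mathbb E\big[(F_0(x)-F_0(x'))(\bar F(x)-\bar F(x'))\mid\mu^+\big].$$
Suppose no cluster joins a neighbour of $i$ to $W^c$. Flipping the clusters of those neighbours then negates the first factor and preserves the second. This event therefore contributes zero. By Appendix A, $\mathbb E\,\mathrm{Var}_{\mu^+}\bar F\le Ce^{-cR}$. Choose $R\le C\lambda$ so that this is at most $\zeta$. Then $|W|\le C\lambda^2$.

*Inside the window.* Apply Lemma 6 to the tame law $\mu=\mu^+(\cdot\mid x_{W^c})$. Choose $m\le C\lambda$ so that $\mathbb E\rho\le\zeta$. This choice does not involve $\theta$. We may therefore fix $\theta=\theta(\Delta,J,\chi,\eta)$, and with it $b$, so that
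$$(2e^2\Delta/\theta)^{\theta m}\le e^{\eta\lambda/2}.$$
In $L^2(\mu)$ we have $\langle F,(I-\Pi)F\rangle=|W|^{-1}\sum_{u\in W}\mathcal E_u(F)$. Lemma 6 becomes
$$\mathrm{Var}_\mu F_t\le\rho+A\,\langle F_t,(I-\Pi)F_t\rangle,\qquad A=4m|W|^3e^{\eta\lambda/2}.$$
The operator $\Pi$ is an average of orthogonal projections, so $\Pi^2\preceq\Pi$. Hence
$$\mathrm{Var}_\mu F_{t+1}\le\mathrm{Var}_\mu F_t-\langle F_t,(I-\Pi)F_t\rangle\le\rho+(1-1/A)(\mathrm{Var}_\mu F_t-\rho).$$
It follows that $\mathrm{Var}_\mu F_T\le\rho+e^{-T/A}$. Take
$$T=\lceil A\log(1/\zeta)\rceil\le C\lambda^8e^{\eta\lambda/2}\le C_\eta e^{\eta\lambda}.$$
The law of total variance now gives $\mathbb E\,\mathrm{Var}_{\mu^+}F_T\le3\zeta$.

*Conclusion.* By reversibility, $\nu\Pi^T$ has density $\Pi^Tf$ with respect to $\mu^+$. Using (14),
$$\mathbb E\|\Pi^Tf-1\|_{L^1(\mu^+)}\le2\,\mathbb E\|f-\kappa F_0\|_{L^1(\mu^+)}+\kappa\sqrt{3\zeta}\le Ce^{-\lambda}.$$
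Given $y$, each stage is a Markov kernel, so it cannot enlarge an earlier error. The expected error after any of the $2n$ stages is thus at most $2nCe^{-\lambda}$. Take $\lambda=\log(2nC/\varepsilon)$, with $C\ge1$. Drawing the regimes from their exact conditional law adds no error. ∎

### Step 5: proof of Corollary 3

In the second pass, Bayes' rule gives
$$f(x)=\frac{p(y_i\mid y_{<i})}{p(y_i\mid x_{-i})}.$$
The denominator is an explicit mixture of at most $q$ Gaussian densities. Unobserved nodes can be skipped.

Run Algorithm 1 independently $N$ times, with accuracy $\varepsilon/(2nN)$. Define $1/\hat p_i$ as the average of $1/p(y_i\mid x_{-i})$ over the $N$ states reached at the end of stage $i$ of the second pass. Then $p(y_i\mid y_{<i})/\hat p_i$ is the sample mean $\hat f_i$ of $f$.

Suppose first that these states are exact draws from $\mu^+$. Split $f$ at a level $\kappa\ge1$. The part $f\mathbf 1\{f\le\kappa\}$ has variance at most $\kappa$, and the remainder has mean $\nu(f>\kappa)$. By Lemma 7,
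$$\mathbb E|\hat f_i-1|\le\sqrt{\kappa/N}+2C\kappa^{-c}.$$
Choose $\kappa$ and $N$ polynomial in $n/\varepsilon$ so that this is at most $\varepsilon^2/(4n^2)$. Markov's inequality then bounds the probability of $|\hat f_i-1|>\varepsilon/(2n)$ by $\varepsilon/(2n)$.

Replacing the exact draws by the algorithm's states adds at most $\varepsilon/(2n)$ to this probability. By a union bound, with probability at least $1-\varepsilon$ every $i$ has $|\log\hat f_i|\le\varepsilon/n$. On this event,
$$\Big|\sum_i\log\hat p_i-\log p(y)\Big|\le\varepsilon.\qquad∎$$
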